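# Two Inputs Suffice: A Short Proof of the $\Omega(1/\epsilon)$ Lower Bound for Distributed Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we give a short proof of the main lower bound of Ben-Basat, Kawarabayashi and Schwartzman. The bound says that for $\epsilon=\Omega(1/n)$, a $(1+\epsilon)$-approximation takes $\Omega(\epsilon^{-1})$ rounds in the LOCAL model for each of nine problems, including Minimum Vertex Cover, Maximum Matching and Maximum Independent Set. Our proof covers Monte Carlo algorithms with any error probability below $1/2$, which is slightly more than the original allows.

For each problem we examine only two inputs, so a union bound removes the randomness. For seven of the problems, the inputs are two rings that visit the same blocks of identifiers in opposite orders. The two outputs regroup into solutions on many short rings, and rounding to an integer on each short ring gives the bound. For the two feedback problems, we specialize a construction from the original paper.

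## 1 Introduction

We revisit the question of how many rounds a network needs in order to come within a factor of $1+\epsilon$ of an optimal solution. Ben-Basat, Kawarabayashi and Schwartzman [BKS18] gave a lower bound of $\Omega(\epsilon^{-1})$ for nine classical graph problems. We prove their theorem by an elementary double counting argument.

### 1.1 Motivation

The intuition behind the bound is simple. Good solutions on a long path are periodic, and distant nodes cannot agree on a phase. A $T$-round algorithm should therefore lose about one unit for every $\Theta(T)$ nodes.

The proof in [BKS18] makes this precise in several stages. It describes the optimal solutions of each problem on a subdivided star. It then reverses the identifiers along a subpath of each leg, choosing the subpath according to the problem, and argues that one of the two orders causes an error. Randomized algorithms are handled by Yao's principle and a Chernoff bound. Finally, two reductions from vertex cover give the feedback problems.

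Short averaging arguments are known for the *expected* value of the solution in some of these problems (see Section 1.3). They do not by themselves give the theorem. A Monte Carlo algorithm may, with constant probability, return a poor solution or an infeasible one, so it need not be good in expectation. We would like one argument that handles the errors, the feasibility constraints and the different problems together.

### 1.2 Our results

We consider Minimum Vertex Cover (MVC), Maximum Independent Set (MaxIS), Maximum Matching (MaxM), Minimum Dominating Set (MDS), Minimum Edge Dominating Set (MEDS), Max-Cut, Max-DiCut, Minimum Feedback Vertex Set (MFVS) and Minimum Feedback Edge Set (MFES). We write $\mathcal P$ for this set of nine problems. (The theorem in [BKS18] lists MFVS twice; the surrounding text shows that MFES is intended.)

**Theorem 3.1.** *Let $P\in\mathcal P$, $n\ge3$, $\epsilon\ge0$ and $\delta<1/2$. Suppose that a $T$-round Monte Carlo LOCAL algorithm computes a $(1+\epsilon)$-approximation for $P$ with probability at least $1-\delta$ on every connected $n$-node input. Then*
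$$3T+4>\frac{n}{4\epsilon n+7}.$$

If $\epsilon\ge c/n$ for a constant $c>0$, the right-hand side is at least $\epsilon^{-1}/(4+7/c)$. Hence $T=\Omega(\epsilon^{-1})$ as $\epsilon\to0$. This is Theorem 3.1 of [BKS18], with the hypothesis $\delta<1/2-\exp(-\Omega(n\epsilon))$ relaxed to $\delta<1/2$. The bound holds even if the nodes know $n$ and share their random bits.

**The idea.** Split the identifiers into blocks $B_1,\dots,B_r$, all but the last of length about $3T$. Form one ring that visits the blocks in increasing order and another that visits them in decreasing order. Together, the two rings make the same transitions between blocks as the $r$ two-block rings $B_i\rightleftarrows B_{i+1}$. The total value of the two outputs is therefore the total value of $r$ solutions on these rings. We choose all but two of their lengths to be $1 \bmod 6$, so that neither period $2$ nor period $3$ fits. Table 1 compares the two proofs.

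| | [BKS18] | This paper |
|---|---|---|
| Hard inputs | exponentially many labelings of a subdivided star | two per problem |
| Facts about optima | structure of the optimal solutions | optimal values only |
| The seven non-feedback problems | two kinds of reversal, with cases | one identity |
| Randomness | Yao's principle and a Chernoff bound | union bound over two events |
| MFVS and MFES | two reductions from MVC | one graph and a spanning tree of it |

*Table 1: The ingredients of the two proofs of Theorem 3.1.*

### 1.3 Related work

**Lower bounds in terms of $\epsilon$.** Konrad and Zamaraev [KZ18, Theorem 9] prove an $\Omega(\epsilon^{-1})$ bound for MaxIS on paths, for approximation in expectation. Senge [Sen26, Theorem 17] proves a bound of $\epsilon^{-1}-4$ for MDS on paths, for algorithms that are always feasible and approximate in expectation. Faour and Kuhn [FK25, Lemma 2.10] show that deterministic algorithms for MaxIS, MaxM, MVC and MDS on paths need $\Omega(\epsilon^{-1}\log^*n)$ rounds when $\log n/n<\epsilon\le1/8$.

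On general graphs, bounds of $\Omega(\epsilon^{-1}\log n)$ are known for approximating MaxIS, Max-Cut, MVC and MDS in expectation. Chang and Li [CL23, Theorem 1.4] give a proof, based on Ramanujan graphs, and describe the history. Such bounds cannot extend to $\epsilon=\Theta(1/n)$, since $n$ rounds always suffice.

**Techniques that we borrow.** The argument closest to ours applies a local rule to a short odd cycle on which it was never meant to run. Flin et al. [FRS+26, Section 3] present this for one-round Max-Cut algorithms, using a 5-cycle with independent random labels and taking expectations. More generally, the use of an illegal network that looks locally like legal ones is classical [FLM86, Lin92], and it appears as the "cheating graph" of [CDG+24]. Göös and Suomela [GS16] cut and glue cycles to prove lower bounds for locally checkable proofs. Our encoding of the problems by local costs, with an infinite cost for a violated constraint, follows Boudier et al. [BKM+26].

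From [BKS18] we keep the plan of collecting a constant loss per $\Theta(T)$ nodes. Our Section 3.2 is essentially a special case of their separate diameter lower bound for the feedback problems.

Our contribution is the pair of rings and identity (2) below. They replace an average over all labelings by a sum over two, and this is what makes the Monte Carlo case immediate. The proof does not rely on any of the results cited above.

## 2 Preliminaries

An *input* is a connected graph whose $n$ nodes carry the distinct identifiers $1,\dots,n$ and have numbered ports. For Max-DiCut and MFES the edges are directed, but messages travel both ways. The nodes know $n$ and $\epsilon$. In a vertex problem each node outputs whether it is chosen. In an edge problem both endpoints of each edge output whether that edge is chosen.

The problems are as follows.

- **MVC.** A smallest vertex set that meets every edge.
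- **MaxIS.** A largest set of pairwise non-adjacent vertices.
- **MaxM.** A largest set of pairwise disjoint edges.
- **MDS.** A smallest vertex set that meets every closed neighborhood.
- **MEDS.** A smallest edge set whose endpoints meet every edge.
- **Max-Cut, Max-DiCut.** A vertex set $U$ with the most edges (respectively, arcs) from $U$ to its complement.
- **MFVS.** A smallest vertex set that meets every cycle.
- **MFES.** A smallest arc set that meets every directed cycle.

**Definition 2.1.** An algorithm *succeeds* on an input if its output is feasible and has a value within $\epsilon\cdot\mathit{OPT}$ of the optimal value $\mathit{OPT}$.

Every $(1+\epsilon)$-approximation is a success. For maximization problems this follows from $1/(1+\epsilon)\ge1-\epsilon$.

We use a single property of the LOCAL model. In a deterministic $T$-round algorithm, the output of a node is a function of its *view*. The view consists of the nodes within distance $T$, with their identifiers, ports and edge directions, and the edges among them. (Knowing the identifiers of the neighbors in advance would save at most one round.)

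A Monte Carlo algorithm also uses a *seed*, drawn independently of the input, that assigns a random string to each identifier. These strings may be correlated. Fixing the seed yields a deterministic algorithm.

## 3 Lower Bounds

This section proves the following theorem. We first construct, for each problem, two inputs on which a fast deterministic algorithm cannot succeed simultaneously. Randomized algorithms are treated at the end.

**Theorem 3.1.** *Let $P\in\mathcal P$, $n\ge3$, $\epsilon\ge0$ and $\delta<1/2$. Suppose that a $T$-round Monte Carlo LOCAL algorithm computes a $(1+\epsilon)$-approximation for $P$ with probability at least $1-\delta$ on every connected $n$-node input. Then*
$$3T+4>\frac{n}{4\epsilon n+7}.$$

### 3.1 Basic Construction

Let $P$ be one of the seven problems other than MFVS and MFES. A *ring* is a cyclic sequence of distinct identifiers. We regard it as a cycle in which port 1 of every node leads to its successor. For Max-DiCut, the arcs also point to the successors.

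A solution on a ring is a cyclic string with one bit per node. The bit tells whether the node is chosen or, in an edge problem, whether the edge to its successor is chosen. We charge every three consecutive bits $a,b,c$ as in Table 2, and call the total charge the *cost* of the string.

| Problem | Charge $+\infty$ if | Otherwise charge | $\rho$ |
|---|---|---|---|
| MVC | $b=c=0$ | $b$ | $1/2$ |
| MDS, MEDS | $a=b=c=0$ | $b$ | $1/3$ |
| MaxIS, MaxM | $b=c=1$ | $-b$ | $-1/2$ |
| Max-DiCut, Max-Cut | never | $-b(1-c)$ | $-1/2$ |

*Table 2: The seven problems on a ring.*

An infeasible solution costs $+\infty$. A feasible one costs its value, negated for maximization problems. For Max-Cut the value is also halved, because the patterns $10$ and $01$ occur equally often around a ring. Halving does not affect approximation ratios.

The least cost $\mathrm{opt}(m)$ of a cyclic string of length $m\ge3$ satisfies
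$$\rho m\le\mathrm{opt}(m)\le\rho m+1.\tag{1}$$
The lower bound holds in the first three rows because each $1$ lies in two of the $m$ consecutive pairs and in three of the $m$ consecutive triples. It holds in the last row because occurrences of $10$ are disjoint. For the upper bound, take the first $m$ bits of $1010\ldots$ in the first row, of $100100\ldots$ in the second, and of $0101\ldots$ in the last two.[^1]

[^1]: Read literally, the formula defining MDS in [BKS18] requires a chosen *neighbor* for every vertex. Our proof covers this variant too. Charge $+\infty$ if $a=c=0$ and $b$ otherwise. Then (1) holds with $\rho=1/2$, since each $1$ has two neighbors and the first $m$ bits of $11001100\ldots$ are feasible.

We now define the two inputs. Let $r=\lfloor n/(3T+4)\rfloor$ and assume that $r\ge3$. Split the sequence $1,\dots,n$ into consecutive *blocks* $B_1,\dots,B_r$. The first $r-1$ blocks have lengths that alternate between $3T+4$ and $3T+3$. The last block takes the remaining identifiers, of which there are at least $3T+4$. Reading indices modulo $r$, define the rings
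$$G=B_1B_2\cdots B_r,\qquad G'=B_r\cdots B_2B_1,\qquad C_i=B_iB_{i+1}\quad(1\le i\le r).$$
The order *inside* each block is the same in all of these rings. The inputs are $G$ and $G'$. The rings $C_i$ serve only for counting, and we assume nothing about the correctness of the algorithm on them.

**Lemma 3.2.** *If a deterministic $T$-round algorithm for $P$ succeeds on both $G$ and $G'$, then $r\le4\epsilon n+6$.*

*Proof.* In $G$ and $G'$, the bit of a node is given by one function $f$ of the sequence of $2T+1$ identifiers centered at that node. Set $f=0$ on sequences that occur in neither ring. For $R\in\{G,G',C_1,\dots,C_r\}$, let $\mathrm{cost}(R)$ be the cost of the string obtained by applying $f$ at every node of $R$.

Call a sequence of $2T+3$ consecutive identifiers a *window*. A window determines the bits of its three middle nodes, and hence one charge. Thus $\mathrm{cost}(R)$ is the total charge of the windows of $R$.

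For distinct blocks $X$ and $Y$, let $d(X,Y)$ be the total charge of the windows of the sequence $XY$ that start in $X$. Every block has at least $2T+2$ identifiers, so in each of our rings a window ends in the block where it starts or in the next one. Grouping the windows by their starting block gives
$$\mathrm{cost}(G)+\mathrm{cost}(G')=\sum_{i=1}^r d(B_i,B_{i+1})+\sum_{i=1}^r d(B_{i+1},B_i)=\sum_{i=1}^r\mathrm{cost}(C_i).\tag{2}$$

We bound the two sides. Since the algorithm succeeds, each of $\mathrm{cost}(G)$ and $\mathrm{cost}(G')$ is at most
$$\mathrm{opt}(n)+\epsilon\,|\mathrm{opt}(n)|\le\rho n+1+\epsilon n.$$
On the right, (1) gives $\mathrm{cost}(C_i)\ge\rho|C_i|$ for every $i$. For $i\le r-2$ we have $|C_i|=6T+7\equiv1\pmod 6$. A finite cost is an integer, so for these $i$,
$$\mathrm{cost}(C_i)\ge\big\lceil\rho|C_i|\big\rceil\ge\rho|C_i|+\tfrac12.$$
As $\sum_i|C_i|=2n$, identity (2) yields
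$$2\rho n+\frac{r-2}{2}\le2(\rho n+1+\epsilon n),$$
that is, $r\le4\epsilon n+6$. $\square$

### 3.2 Lower bounds for MFVS and MFES

For the feedback problems we follow [BKS18, Section 3.2] and compare a graph with one of its spanning trees. Assume that $n\ge4T+6$.

Let $H$ consist of an arc $(u,v)$ and two internally disjoint directed paths from $v$ to $u$, with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ arcs. It has $n$ nodes, and we fix its identifiers and ports arbitrarily. Let $H'$ be the tree obtained by deleting the $(T+2)$-th arc of each path. All identifiers are kept, and ports change only at the endpoints of the deleted arcs. For MFVS we ignore the directions.

**Lemma 3.3.** *If $\epsilon<1$, no deterministic $T$-round algorithm for MFVS or MFES succeeds on both $H$ and $H'$.*

*Proof.* The optimum of $H$ is $1$, so a successful output on $H$ has exactly one element. This element lies on both cycles through $(u,v)$, so it is $u$, $v$ or the arc $(u,v)$.

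Each path has at least $2T+3$ arcs, so the endpoints of the deleted arcs are at distance greater than $T$ from $u$ and $v$. Hence $u$ and $v$ have the same views in $H'$ as in $H$, and the same element is chosen in $H'$. The optimum of $H'$ is $0$, so the algorithm fails there. $\square$

### 3.3 Monte Carlo algorithms

*Proof of Theorem 3.1.* Both pairs of inputs depend only on $n$ and $T$. On any two fixed inputs, the algorithm fails on at least one with probability at most $2\delta<1$. Some seed therefore gives a deterministic $T$-round algorithm that succeeds on both.

Suppose that $P$ is not a feedback problem, and let $r=\lfloor n/(3T+4)\rfloor$. Then $r\le4\epsilon n+6$. This is trivial if $r\le2$, and it follows from Lemma 3.2 otherwise. Hence $n/(3T+4)<r+1\le4\epsilon n+7$, as required.

Suppose that $P$ is MFVS or MFES. If $\epsilon\ge1$, then $n/(4\epsilon n+7)<1$ and the claim is trivial. If $\epsilon<1$, Lemma 3.3 forces $n<4T+6$, so $n/(4\epsilon n+7)\le n/7<3T+4$. $\square$

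## References

[BKM+26] T. Boudier, F. Kuhn, A. Modanese, R. Stimpert, and J. Suomela. Classification of local optimization problems in directed cycles. arXiv:2602.13046, 2026.

[BKS18] R. Ben-Basat, K. Kawarabayashi, and G. Schwartzman. Parameterized distributed algorithms. arXiv:1807.04900, 2018.

[CDG+24] X. Coiteux-Roy, F. d'Amore, R. Gajjala, et al. No distributed quantum advantage for approximate graph coloring. In *STOC*, 2024.

[CL23] Y.-J. Chang and Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. arXiv:2305.01324, 2023.

[FK25] S. Faour and F. Kuhn. Faster CONGEST approximation algorithms for maximum weighted independent set in sparse graphs. arXiv:2506.10845, 2025.

[FLM86] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1):26–39, 1986.

[FRS+26] M. Flin, A. Raevskaya, R. Stimpert, J. Suomela, and Q. Yang. 2-coloring cycles in one round. arXiv:2603.04235, 2026.

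[GS16] M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing*, 12(19):1–33, 2016.

[KZ18] C. Konrad and V. Zamaraev. Distributed minimum vertex coloring and maximum independent set in chordal graphs. arXiv:1805.04544, 2018.

[Lin92] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1):193–201, 1992.

[Sen26] S. Senge. Random centres and the $\varepsilon$-dependence of constant-round planar domination. arXiv:2610.38020, 2026.
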